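# Submodular Optimization under p-Matchoid Constraints: An Unconditional Ω(p) Lower Bound in the Offline and Dynamic Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic algorithms for submodular maximization under a $p$-matchoid constraint are charged only for their oracle queries, and their approximation ratios grow linearly with $p$. Since computation is free in this model, NP-hardness does not explain the linear growth, and the known query lower bounds exclude only constant ratios. We prove that linear growth is necessary. There is an absolute constant $c>0$ such that, for every fixed $p\ge 1/c$, a $cp$-approximation on $n$ elements requires $2^{n^{\Omega(1/\log p)}}$ queries. This holds offline, for randomized algorithms with unlimited computation, and already for the unweighted intersection of $p-1$ known partition matroids with one unknown matroid. Hence the best ratio attainable with polynomially many queries is $\Theta(p)$, both offline and in the fully dynamic setting. We also show that the intersection of three matroids has no approximation scheme in the oracle model.

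## 1 Introduction

A $p$-matchoid is a system of matroid constraints in which no element is subject to more than $p$ of the matroids. Examples include the intersection of $p$ matroids and matchings in hypergraphs with edges of size $p$. Maximizing a submodular function under such a system models summarization, recommendation and feature selection with several overlapping quotas.

In the fully dynamic setting, elements are inserted and deleted, and a good feasible set must be available after every update. Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh [2025] maintain a $(2p+2\sqrt{p(p+1)}+1+\epsilon)$-approximation with $O(\epsilon^{-3}pk^4\log^2k)$ queries per update, where $k$ is the rank. As is usual in this area, they count oracle queries and nothing else.

In this paper we ask whether a ratio linear in $p$ is necessary in that model. Three features make the question difficult.

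- NP-hardness gives no information. The known hard instances consist of partition matroids, which an algorithm can learn with few queries and then solve by exhaustive search.
- The standard source of query lower bounds is the symmetry gap [Vondrák, 2013], which compares an optimal solution with an average of its symmetric copies. For monotone objectives, averaging loses only a constant factor.
- The algorithm can query each matroid separately. The planted solution must be hidden from every one of these oracles, and each oracle must obey the exchange axiom.

To our knowledge, the largest ratios excluded so far are $3.869$ for monotone objectives and $3.956$ for non-monotone ones. These bounds apply to dynamic algorithms with polylogarithmically many queries per update [Hajiaghayi et al., 2026]. They leave open whether polynomially many queries could give a ratio independent of $p$.

### 1.1 Our contribution and techniques

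Our main result is the following.

**Theorem 1.1 (Main Theorem).** *There is an absolute constant $c>0$ with the following property. For every integer $p\ge1/c$ and all sufficiently large $n$, there are $p-1$ partition matroids on at most $n$ elements for which each task below requires at least $2^{n^{c/\log p}}$ queries in expectation on some input.*

1. *Given a rank oracle for one more matroid, compute a $cp$-approximation to the largest common independent set of all $p$ matroids.*
2. *Given a value oracle for a monotone submodular function, compute a $cp$-approximation to its maximum over the common independent sets of the partition matroids.*

*The algorithm may be randomized, knows the partition matroids, and has unlimited computation.*

Together with the algorithm of Banihashem et al. [2025], this determines the order of the optimal dynamic ratio.

**Corollary 1.2.** *For fixed $p\ge 1/c$ and large $n$, every dynamic $cp$-approximation algorithm for submodular maximization under a $p$-matchoid makes at least $2^{n^{c/\log p}}/n$ expected amortized queries on some sequence of at most $n$ insertions. The best ratio attainable with polynomially many queries per update is therefore $\Theta(p)$, for monotone and for non-monotone objectives.*

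Two matroids can be intersected exactly with polynomially many queries. With three, even close approximation is impossible.

**Corollary 1.3.** *There is a constant $\epsilon_0>0$ such that a $(1+\epsilon_0)$-approximation for the unweighted intersection of three matroids requires $2^{n^{\Omega(1)}}$ rank queries.*

The obstacle also survives a change of oracle.

**Proposition 1.4.** *Let $p$ and $n$ be as in Theorem 1.1. Suppose two players each hold one matroid, and $p-2$ partition matroids are public. Estimating the size of the largest common independent set within a factor $cp$, with probability $2/3$, requires $2^{n^{c/\log p}}$ bits of communication.*

Thus no oracle helps if it consults one matroid at a time and gives answers of polynomial length.

Our constant $c$ is very small. We determine the order of growth of the optimal ratio, but not its leading constant.

#### 1.1.1 Overview of our construction

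The known partition matroids will have exponentially many common independent sets of size $k$, one for each word of an error-correcting code. Each of these sets lies in a *cluster* of elements, and distinct clusters barely overlap. The central property is that every common independent set is covered by a bounded number of clusters, apart from $O(k/p)$ elements.

The unknown matroid gives very low rank to every cluster except that of one secret codeword. An algorithm must find this codeword to collect more than $O(k/p)$ elements, and each query rules out only a bounded number of candidates.

To obtain the central property, we use an expander code, whose approximate codewords form well-separated groups. We test many of its parity checks at once through a direct product test. The test reads a constant number of variables, and its error is polynomially small in the alphabet size. These two features make the resulting gap linear in $p$, with no logarithmic loss.

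The components have earlier sources.

- The code is an expander code [Sipser and Spielman, 1996]. The clustering of its approximate codewords was used by Anshu and Breuckmann [2022].
- The direct product test is the Z-test of Impagliazzo, Kabanets, and Wigderson [2012]. Dinur and Livni Navon [2017] proved that its error is exponentially small. We give a self-contained proof of the list-decoding form that we need, using the restriction idea of Dinur and Goldenberg [2008].
- Sampling constraints and encoding consistency by lines over a finite field follow Lee and Manurangsi [2024] and Lee, Svensson, and Thiery [2025].
- The unknown matroid is a variant of the matroids of Balcan and Harvey [2018].

Our contribution is to combine these so that one matroid can suppress all large solutions of the others and release any chosen codeword.

#### 1.1.2 Comparison with prior lower bounds

**Running time vs. queries.** Hazan, Safra, and Schwartz [2006] proved hardness $\Omega(p/\log p)$ for $p$-dimensional matching, and Lee et al. [2025] improved this to about $p/12$. These results concern polynomial time and rest on complexity assumptions. Theorem 1.1 is unconditional and allows unlimited time.

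**$p$-extendible systems vs. $p$-matchoids.** Feldman, Harshaw, and Karbasi [2017] proved query lower bounds of order $p$ for $p$-extendible systems. That class is larger and is accessed through a single feasibility oracle, so their bounds do not transfer to $p$-matchoids.

**Streaming vs. dynamic models.** Feldman, Norouzi-Fard, Svensson, and Zenklusen [2022] showed that a one-pass $o(p/\log p)$-approximation needs memory superpolynomial in $p$. Their bound relies on the algorithm forgetting elements, whereas a dynamic algorithm may keep them all.

**Exact vs. approximate solutions.** Exponential oracle bounds are known for solving matroid parity [Jensen and Korte, 1982] and three-matroid intersection [Doron-Arad et al., 2024] exactly. Matroid parity nevertheless has an approximation scheme [Lee et al., 2013]. Corollary 1.3 shows that three-matroid intersection has none.

## 2 Related work

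Offline, the greedy algorithm has ratio $p+1$ for monotone objectives under $p$ matroids [Fisher et al., 1978]. Local search gives $p/2+\epsilon$ in the unweighted case [Lee et al., 2013], and Feldman and Ward [2026] obtain $0.819p+O(\sqrt p)$ for monotone objectives. The approximability of $p$-set packing and $p$-matroid intersection is also the subject of a recent preprint [arXiv:2612.07662], which includes a linear lower bound on independence tests. In one streaming pass, Chekuri et al. [2015] and Feldman et al. [2018] obtain ratios $O(p)$ for $p$-matchoids.

Lattanzi et al. [2020] and Monemizadeh [2020] initiated dynamic submodular maximization, under a cardinality constraint. Chen and Peng [2022] showed that beating their ratio $2$ takes polynomially many queries per update. For one matroid, the ratio $4+\epsilon$ was obtained by Duetting et al. [2023] and Banihashem et al. [2024], and with polylogarithmically many queries by Banihashem et al. [2026]. Hajiaghayi et al. [2026] maintain a $(p+1+2\sqrt p+\epsilon)$-approximation for monotone hypergraph matching. The constraint in Theorem 1.1(2) is a hypergraph matching constraint, so their ratio is also optimal up to a constant factor.

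## 3 Models and definitions

We write $[K]=\{1,\dots,K\}$. Logarithms are binary, and $H$ is the binary entropy function.

**Matroids and $p$-matchoids.** A matroid is a nonempty, downward-closed family of *independent* sets with the exchange property: if $I,I'$ are independent and $|I|<|I'|$, then $I+e$ is independent for some $e\in I'\setminus I$. The rank of a set is the size of its largest independent subset. Rank functions are monotone and submodular. Our partition matroids allow at most one element from each part. An intersection of at most $p$ matroids is a $p$-matchoid.

**Definition 3.1 (Approximation).** An $\alpha$-approximation algorithm always returns a feasible set, and the expected value of this set is at least $OPT/\alpha$.

**Oracle queries.** A value query returns $f(S)$, and a rank query returns the rank of $S$ in one matroid. The set $S$ is arbitrary. A rank query reveals whether $S$ is independent, so our bounds also hold for independence queries.

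**Dynamic model.** An oblivious adversary fixes a sequence of insertions and deletions. The guarantee of Definition 3.1 must hold after each update for the elements then present.

**Tail bounds.** For a sum $Z$ of independent indicator variables, we use

$$\Pr[Z\le\mu/2]\le e^{-\mu/8}\ \text{ if }\mathbb E Z\ge\mu,\qquad \Pr[Z\ge2\mu]\le e^{-\mu/3}\ \text{ if }\mathbb E Z\le\mu,\qquad \Pr[Z\ge t]\le\Big(\frac{e\,\mathbb E Z}{t}\Big)^{t}.$$

## 4 Hard instances for p-matchoids

We first fix absolute constants. Let $\Delta=10^{-4}$ and $\delta=\Delta/6$. Choose $\lambda\in(0,1/2)$ with $H(\lambda)+5\lambda\le\delta/16$, and put

$$\eta=\frac{\lambda}{21},\qquad \theta=\frac{\eta}{12},\qquad \Gamma=\Big\lceil \frac{640}{\theta^2}\Big\rceil,\qquad c=\frac1{2\cdot10^6\,\Gamma^2}.$$

Given $p\ge1/c$, let $d$ be the largest power of two with $36\Gamma d+2\le p$, and let $\ell=\Gamma\log d$. Then $d\ge p/(74\Gamma)$ and $d^{-2}\le\theta/5000$. The remaining parameter $K$ tends to infinity while $p$ stays fixed.

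### 4.1 The code and its test

**The code.** A *word* is a tuple $g=(g_1,\dots,g_6)$ of functions $g_j:[K]\to\mathbb F_2$, so it has $6K$ bits. A *check* is a tuple $h\in[K]^6$. The word *reads* $(g_1(h_1),\dots,g_6(h_6))$ on $h$, and it *violates* $h$ if these bits have odd sum. Two words *differ on* $h$ if they read different tuples there.

Lemma 5.1 supplies a list of $5K$ checks. A word is a *codeword* if it violates none of them, and it is *good* if it violates at most an $\eta$ fraction. Let $\mathcal C$ be the set of codewords. The lemma also supplies a set $\mathcal G\supseteq\mathcal C$ of well-separated good words, called *centers*.

**The Z-test.** Let $N=\binom{K+2\ell-1}{2\ell}$ be the number of multisets of size $2\ell$ from $[K]$. A *table* $F$ has one variable for each such multiset. The value of the variable is a function from the support of the multiset to $\mathbb F_2$. Thus a variable has at most $2^{2\ell}=d^{2\Gamma}$ possible values.

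For $x,y\in[K]^\ell$, let $F[x,y]$ be the value at the multiset of all entries of $x$ and $y$. We apply functions to tuples coordinatewise. Given tables $F^-,F,F^+$, the Z-test draws independent uniform $x',x,y,y'\in[K]^\ell$ and accepts if

$$F^-[x',x](x)=F[x,y](x)\qquad\text{and}\qquad F[x,y](y)=F^+[y,y'](y).$$

Its *answer* is $F[x,y](y)\in\mathbb F_2^\ell$.

**Constraints.** We use three tables for each $j\in[6]$, which makes 18 tables in all. An *assignment* gives values to all $18N$ variables. A random constraint is generated as follows.

1. Draw $\ell$ independent uniform checks $h^1,\dots,h^\ell$ from the list.
2. For each $j\in[6]$, set up a Z-test on the $j$-th triple of tables, with $y=(h^1_j,\dots,h^\ell_j)$ and fresh $x',x,y'$.

The constraint uses one variable from each table. For each $i$, the $i$-th bits of the six answers form a tuple in $\mathbb F_2^6$. We call these $\ell$ tuples the *view*. The constraint is *satisfied* if all six Z-tests accept and every tuple of the view has even sum.

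A view is *close* to a word $g$ if its $i$-th tuple equals what $g$ reads on $h^i$ for all but at most $\lambda\ell$ indices $i$.

Lemma 5.4 selects a list of $k$ constraints in which each variable is used at most $d$ times.

### 4.2 The matroids

**Elements.** An element of the ground set $\mathcal V$ is a selected constraint together with values for its 18 variables that satisfy it. Hence $|\mathcal V|\le k\,d^{36\Gamma}$.

**The known matroids.** For each variable, give the selected constraints that use it distinct *slots* in the field $\mathbb F_d$. Encode its values as distinct vectors in $\mathbb F_d^{2\Gamma}$.

There is one partition matroid for each table, each $r\in[2\Gamma]$ and each $t\in\mathbb F_d$. Suppose an element uses variable $v$ of that table, with slot $i$ and value $a$. Then it belongs to the part labelled $(v,\ i+t\,a_r)$.

This defines $36\Gamma d\le p-2$ matroids. We repeat one of them when an exact count is needed. Call a set *consistent* if it is independent in all of them.

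**The unknown matroid.** Let $\psi$ map each element to the pair consisting of its constraint and its view. The *cluster* $A_g$ of a center $g$ is the set of pairs in $\psi(\mathcal V)$ whose view is close to $g$. Write $A(J)=\bigcup_{g\in J}A_g$, and put

$$b=\Big\lfloor \frac N{d^{48}}\Big\rfloor,\qquad \iota=\Big\lfloor \frac N{d^{99}}\Big\rfloor,\qquad \tau=\Big\lceil\frac{2k}b\Big\rceil,\qquad \phi(j)=bj-\iota\binom j2 .$$

For $X\subseteq\mathcal C$, a set $I\subseteq\mathcal V$ is independent in $\mathcal R_X$ if $\psi$ is injective on $I$, $|I|\le k$, and

$$|\psi(I)\cap A(J)|\le\phi(|J|)\qquad\text{for all }J\subseteq\mathcal G\setminus X\text{ with }|J|\le\tau. \tag{1}$$

In particular, $I$ has at most $b$ elements in the cluster of any center outside $X$.

## 5 Analysis

We state the steps of the analysis here and prove them in Appendix A. Throughout, $K$ is sufficiently large in terms of $p$.

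**Step 1: The code.** Good words concentrate around centers that are far apart.

**Lemma 5.1.** *There are a list of $5K$ checks and a set $\mathcal G\supseteq\mathcal C$ of good words such that:*

1. *each coordinate of a uniform check from the list is uniform in $[K]$, and $|\mathcal C|\ge2^K$;*
2. *distinct centers differ on at least a $\delta$ fraction of the checks;*
3. *every good word differs from some center on at most a $10\eta$ fraction of the checks.*

**Step 2: Decoding.** A short list accounts for almost all acceptances of the Z-test.

**Lemma 5.2.** *Suppose $0<\epsilon\le\theta/5000$ and $2^{-\theta^2\ell/64}\le\epsilon^5$. For any three tables there is a list of at most $\epsilon^{-4}$ functions $g:[K]\to\mathbb F_2$ with the following property. The probability that the Z-test accepts, while its answer differs from $g(y)$ in more than $\theta\ell$ positions for every listed $g$, is at most $\epsilon$.*

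**Lemma 5.3.** *Every assignment has a list of at most $d^{48}$ centers with the following property. The probability that a random constraint is satisfied, while its view is close to no listed center, is at most $7d^{-2}$.*

Fix such a list for every assignment. We call a satisfied constraint *stray* if its view is close to no center on the list.

**Lemma 5.4.** *There is a list of $k$ constraints, with $dN/300\le k\le dN/144$, such that:*

1. *each variable is used at most $d$ times;*
2. *under every assignment, at most $37\Gamma N$ of the constraints are stray;*
3. *$|A_g\cap A_{g'}|\le\iota$ for all distinct centers $g,g'$.*

**Step 3: Approximation gap.** The small overlaps make (1) a matroid constraint, and the decoding property creates the gap.

**Lemma 5.5.** *We have $\tau\le d^{49}$, and every $\mathcal R_X$ is a matroid. For each $S\subseteq\mathcal V$, the ranks of $S$ in $\mathcal R_\emptyset$ and in $\mathcal R_{\{g\}}$ are equal for all but at most $\tau$ codewords $g$.*

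**Lemma 5.6.** *Let $X,Y\subseteq\mathcal C$. The largest consistent set that is independent in both $\mathcal R_X$ and $\mathcal R_Y$ has size $k$ if $X\cap Y\ne\emptyset$. It has size at most $k/(2cp)$ if $X\cap Y=\emptyset$.*

**Step 4: Query complexity.** Let $f_X$ be the rank function of $\mathcal R_X$.

**Theorem 5.7.** *Suppose an algorithm queries $f_X$ and always returns a consistent set $S$. Suppose also that $\mathbb E[f_X(S)]\ge k/(cp)$ whenever $|X|=1$. Then, for $X=\emptyset$, its expected number of queries is at least $2^K/(2cp\,d^{49})-1$.*

## A Omitted proofs

### A.1 The code

*Proof of Lemma 5.1.* Independently for each $j\in[6]$, choose the $j$-th coordinates of the $5K$ checks uniformly at random, subject to each value in $[K]$ occurring exactly five times. There are $6K$ bits and $5K$ homogeneous linear equations, so part 1 holds.

Fix a set of $s$ bits with $1\le s\le\Delta K$, and reveal their $5s$ occurrences one at a time. Each occurrence is uniform among at least $5K-5s$ checks, of which at most $5s$ have been seen. It therefore repeats a seen check with conditional probability at most $2s/K$. The probability that some such set has at least $2s$ repeats is at most

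$$\sum_{1\le s\le\Delta K}\Big(\frac{6eK}{s}\Big)^s2^{5s}\Big(\frac{2s}K\Big)^{2s}\le\sum_{s\ge1}(768\,e\Delta)^s<1 .$$

Fix checks for which this does not happen. Then any $s\le\Delta K$ bits meet at least $3s$ checks, and at most $2s$ of these are met more than once. Hence

$$\text{a word with } s\le\Delta K\text{ nonzero bits violates at least } s\text{ checks.}\tag{2}$$

In particular, distinct codewords differ in more than $\Delta K$ bits. Extend $\mathcal C$ to a maximal set $\mathcal G$ of good words that pairwise differ in more than $\Delta K$ bits. Two centers differ in more than $\Delta K/6$ bits of one of their six components, which gives part 2.

By maximality, a good word is at distance $s\le\Delta K$ from some center. Their sum violates at most $10\eta K$ checks, so $s\le10\eta K$ by (2). These $s$ bits occur in at most $50\eta K$ of the $5K$ checks, which gives part 3. ∎

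### A.2 Decoding the Z-test

*Proof of Lemma 5.2.* Put $\sigma=\theta^2/64$ and $s=\lceil\theta\ell/4\rceil$. The hypothesis implies $\ell\ge64/\theta^2$, so $s\le\theta\ell/2$.

Say that $g$ *explains* a pair $(y,\beta)\in[K]^\ell\times\mathbb F_2^\ell$ if $\beta$ and $g(y)$ differ in at most $\theta\ell$ positions. Let $\mu$ be the distribution of $(y,F^+[y,y'](y))$ for uniform $y,y'$.

We build the list greedily. Suppose that, with probability greater than $\epsilon$, the test accepts and the current list does not explain $(y,F[x,y](y))$. We will find a function that explains previously unexplained pairs of $\mu$-measure at least $\epsilon^4$. This can happen at most $\epsilon^{-4}$ times, which proves the lemma.

**Fixing the left variable.** Call $(y,\beta)$ *open* if it is unexplained and $\mu(\beta\mid y)\ge\epsilon/2$. For $\omega=(x',x)$, define

$$W_\omega=\big\{y:\ F[x,y](x)=F^-[x',x](x)\ \text{ and }\ (y,F[x,y](y))\text{ is open}\big\}.$$

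Given $\omega$ and $y$, the comparison with $F^+$ succeeds with probability $\mu(\beta\mid y)$, where $\beta$ is the answer. So unexplained pairs that are not open contribute at most $\epsilon/2$ to the acceptance probability. The expected density of $W_\omega$ in $[K]^\ell$ is therefore at least $\epsilon/2$. It follows that the density is at least $\epsilon/4$ with probability at least $\epsilon/4$.

For $T\subseteq[\ell]$, a *$T$-pair* is a pair $(y,\tilde y)$ with $y_T=\tilde y_T$. It *clashes* if both tuples lie in $W_\omega$ and their answers differ in more than $\sigma\ell$ positions of $T$. We claim that, for uniform $\omega$ and a uniform $T$-pair,

$$\Pr[\text{clash}]\le2^{-\sigma\ell}\le\epsilon^5.\tag{3}$$

To see this, first draw the entries of $y$ and $\tilde y$ outside $T$, together with a sequence of $\ell+|T|$ common entries. Then distribute the common entries among the positions of $x$ and $y_T$ by a uniform permutation. The functions $F[x,y]$ and $F[x,\tilde y]$ do not depend on the permutation.

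Suppose these functions disagree on $D$ of the common entries. In a clash they agree on $x$. So a clash requires $D>\sigma\ell$, and it requires all $D$ entries to land in $T$. Since $|T|\le\ell$, the latter has probability at most $2^{-D}$. This proves (3).

Let $T_1=\{1,\dots,s+1\}$ and $T_2=\{s+1,\dots,\ell\}$. For each of these sets, Markov's inequality shows that the clash probability given $\omega$ exceeds $16\epsilon^4$ for at most an $\epsilon/16$ fraction of the $\omega$. We can thus fix $\omega$ such that $W=W_\omega$ has density $\nu\ge\epsilon/4$ and both clash probabilities are at most $16\epsilon^4$.

Write $\beta(y)=F[x,y](y)$. Since variables are indexed by multisets, $W$ is invariant under permutations of coordinates. Permuting $y$ permutes $\beta(y)$ in the same way.

**Predicting from a prefix.** Draw $y$ uniformly from $W$. Then draw $\tilde y$ uniformly from the tuples of $W$ that have the same prefix $w$ of length $s+1$. Let $\nu(w)$ be the density of $W$ among the extensions of $w$.

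The event $\nu(w)<\epsilon\nu$ has probability at most $\epsilon$. Each outcome $(y,\tilde y)$ is $1/(\nu\,\nu(w))$ times as likely as it is under the uniform distribution on $T_1$-pairs. Hence the two tuples clash with probability at most

$$\epsilon+\frac{16\epsilon^4}{\epsilon\nu^2}\le257\epsilon .$$

By symmetry among the first $s+1$ positions,

$$\Pr[\beta(y)_{s+1}\ne\beta(\tilde y)_{s+1}]\le\frac{\sigma\ell}{s+1}+257\epsilon\le\frac\theta8 .$$

For $u\in[K]^s$ and $v\in[K]$, let $g_u(v)$ be the majority value of $\beta(y)_{s+1}$ over the $y\in W$ with prefix $(u,v)$. Ties and empty cases are decided arbitrarily. A random bit differs from its majority value no more often than it differs from an independent copy. So $\beta(y)_{s+1}\neq g_{y_{\le s}}(y_{s+1})$ with probability at most $\theta/8$. Exchanging positions $s+1$ and $i$ gives

$$\Pr_{y\in W}\big[\beta(y)_i\ne g_{y_{\le s}}(y_i)\big]\le\theta/8\qquad\text{for every }i>s .$$

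Let $W'$ consist of the $y\in W$ with at most $\theta\ell/4$ such errors. By Markov's inequality, $W'$ has density at least $\nu/2\ge\epsilon/8$.

**Using one prefix for many tuples.** Draw independent uniform $u,\tilde u\in[K]^s$ and $z\in[K]^{\ell-s}$. Then $y=(u,z)$ and $\tilde y=(\tilde u,z)$ form a uniform $T_2$-pair. By Cauchy–Schwarz, both lie in $W'$ with probability at least $\epsilon^2/64$. They lie in $W'$ and do not clash with probability at least $\epsilon^2/64-16\epsilon^4\ge\epsilon^2/128$.

Fix $\tilde u$ for which this event has probability at least $\epsilon^2/128$ over $y$. For each $y$ in the event, $\beta(y)$ differs from $g_{\tilde u}(y)$ in at most

$$s+\sigma\ell+\theta\ell/4\le\theta\ell$$

positions. So $g_{\tilde u}$ explains all these pairs $(y,\beta(y))$. They are open, so they were unexplained, and their $\mu$-measure is at least $(\epsilon^2/128)(\epsilon/2)\ge\epsilon^4$. ∎

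### A.3 Decoding an assignment

*Proof of Lemma 5.3.* By Lemma 5.1(1), each of the six Z-tests has the distribution assumed in Lemma 5.2. The choice of $\Gamma$ lets us apply that lemma with $\epsilon=d^{-2}$. The product $\mathcal L$ of the six lists contains at most $d^{48}$ words.

Except with probability $6d^{-2}$, the constraint is either unsatisfied, or its view matches some $g\in\mathcal L$ on all but $6\theta\ell=\eta\ell/2$ of its checks.

For every good $g\in\mathcal L$, choose a center $\hat g$ as in Lemma 5.1(3). These centers form the required list. We define one exceptional event for each $g\in\mathcal L$.

- If $g$ is not good, the event is that $g$ violates at most $\eta\ell/2$ of the $\ell$ checks.
- If $g$ is good, the event is that $g$ and $\hat g$ differ on more than $20\eta\ell$ of them.

Each event has probability at most $e^{-\eta\ell/8}\le d^{-50}$, so their union has probability at most $d^{-2}$.

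Suppose no exceptional event occurs, the constraint is satisfied, and its view matches $g$ as above. Every tuple of the view has even sum, so $g$ violates at most $\eta\ell/2$ of the $\ell$ checks. Therefore $g$ is good. The view then differs from $\hat g$ on at most $\eta\ell/2+20\eta\ell\le\lambda\ell$ checks, so it is close to $\hat g$. ∎

### A.4 Selecting the constraints

*Proof of Lemma 5.4.* Draw $M=\lfloor dN/144\rfloor$ independent constraints, treating repetitions as distinct. Discard every constraint that has a variable used by at least $d$ others. Part 1 holds for the remaining constraints.

**Size.** A random constraint uses a given variable with probability at most $(2\ell)!/K^{2\ell}$, which is at most $2/N$ for large $K$. So a variable of one drawn constraint is used by at most $d/72$ others in expectation. By Markov's inequality, each constraint is discarded with probability at most $18/72=1/4$. With probability at least $1/2$, at least $M/2\ge dN/300$ constraints remain.

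**Stray constraints.** Fix an assignment. By Lemma 5.3, the expected number of stray constraints is at most $7M/d^2\le 7N/(144d)$. The probability that there are at least $37\Gamma N$ is therefore at most $d^{-37\Gamma N}$. There are at most $d^{36\Gamma N}$ assignments, so part 2 fails with probability at most $d^{-N}$.

**Overlaps.** Fix distinct centers $g,g'$. If a constraint has a view close to both, then $g$ and $g'$ differ on at most $2\lambda\ell\le\delta\ell/2$ of its checks. By Lemma 5.1(2), this has probability at most $\pi=2^{-\delta\ell/8}$.

Except with probability $e^{-M\pi/3}$, at most $2M\pi$ of the drawn constraints are of this kind. There are at most $2^{12K}$ pairs of centers, and $M\pi=\Omega_p(K^{2\ell})$. So the bound holds for all pairs with probability $1-o(1)$.

One constraint has at most $2^{H(\lambda)\ell}\,32^{\lambda\ell}\le2^{\delta\ell/16}$ satisfying views close to $g$. Since $\delta\Gamma/16\ge100$, we obtain

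$$|A_g\cap A_{g'}|\le2M\,2^{-\delta\ell/16}\le 2M\,d^{-100}\le N/d^{99}.$$

All the required properties hold together with probability at least $1/2-o(1)$. ∎

### A.5 The unknown matroid

*Proof of Lemma 5.5.* For large $K$ we have $b\ge N/(2d^{48})$. Since $k\le dN/144$, this gives $\tau\le d^{49}$ and $2\tau\iota\le b$. Consequently,

$$\phi(j)\ge bj/2\quad\text{for }0\le j\le2\tau,\qquad\qquad \phi(j)\ge k\quad\text{for }\tau\le j\le2\tau.\tag{4}$$

Elements with the same image under $\psi$ act as parallel copies. It suffices to prove the claims on the ground set $\psi(\mathcal V)$, so we omit $\psi$. The family contains the empty set and is downward closed.

Let $I$ be independent with $|I|<k$. Call $J\subseteq\mathcal G\setminus X$ *tight* if $|J|\le\tau$ and $|I\cap A(J)|=\phi(|J|)$. The empty set is tight.

Suppose $J$ and $J'$ are tight. A point of $A(J)\cap A(J')$ lies either in $A(J\cap J')$, or in $A_g\cap A_{g'}$ for some $g\in J\setminus J'$ and $g'\in J'\setminus J$. Hence

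$$|I\cap A(J\cup J')|\ \ge\ \phi(|J|)+\phi(|J'|)-\phi(|J\cap J'|)-\iota\,|J\setminus J'|\,|J'\setminus J|\ =\ \phi(|J\cup J'|).$$

By (4) and $|I|<k$, this forces $|J\cup J'|<\tau$. So $J\cup J'$ is tight. There is thus a tight set $J^*$ that contains all the others. Since $\phi$ takes integer values, for $e\notin I$,

$$I+e\text{ is independent}\iff e\notin A(J^*).\tag{5}$$

Now let $I'$ be independent with $|I'|>|I|$. We have $|I'\cap A(J^*)|\le|I\cap A(J^*)|$, so some $e\in I'\setminus I$ lies outside $A(J^*)$. By (5), the exchange property holds.

For the last claim, let $I$ be a maximal independent subset of $S$ in $\mathcal R_\emptyset$. It remains independent in every $\mathcal R_{\{g\}}$, which has fewer inequalities. If $|I|=k$, it also remains maximal.

Otherwise $S\setminus I\subseteq A(J^*)$ by (5). For $g\notin J^*$, the inequality of $J^*$ is still present in $\mathcal R_{\{g\}}$, so $I$ remains maximal there. The rank can therefore change only for the at most $\tau$ codewords in $J^*$. ∎

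### A.6 Approximation gap

*Proof of Lemma 5.6.* We first describe the consistent sets. Consider two distinct elements that use a common variable, with slots $i,i'$ and values $a,a'$.

- If they come from the same constraint, then $i=i'$, and they share a part for $t=0$.
- If $a_r\ne a'_r$ for some $r$, they share a part for $t=(i'-i)/(a_r-a'_r)$.
- If $i\ne i'$ and $a=a'$, they share no part of this variable.

Thus a set is consistent exactly when its elements come from distinct constraints and agree on all shared variables. In particular, it has size at most $k$.

**Case $g\in X\cap Y$.** Give every variable in the $j$-th triple of tables the restriction of $g_j$. This assignment satisfies all $k$ constraints, so it defines a consistent set $I$ of size $k$ with $\psi(I)\subseteq A_g$. The map $\psi$ is injective on $I$. If $g\notin J$ and $|J|\le\tau$, then by (4),

$$|\psi(I)\cap A(J)|\le\iota|J|\le b|J|/2\le\phi(|J|).$$

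So $I$ is independent in both matroids.

**Case $X\cap Y=\emptyset$.** Let $I$ be consistent and independent in both matroids. Extend its values to an assignment. At most $37\Gamma N$ elements of $I$ come from stray constraints. Every other element is mapped by $\psi$ into the cluster of one of the at most $d^{48}$ listed centers.

Each center lies outside $X$ or outside $Y$. By (1), its cluster accounts for at most $\phi(1)=b$ elements of $I$. Therefore

$$|I|\le37\Gamma N+d^{48}b\le38\Gamma N\le\frac{11400\,\Gamma}{d}\,k\le\frac{10^6\,\Gamma^2}{p}\,k=\frac k{2cp}.\qquad∎$$

### A.7 Query complexity

*Proof of Theorem 5.7.* Let $Q$ be the number of queries made on $f_\emptyset$. We may assume that $\mathbb E Q$ is finite. Let the algorithm make one additional query, on its output $S$. Subsets of consistent sets are consistent, so Lemma 5.6 with $X=Y=\emptyset$ gives $f_\emptyset(S)\le k/(2cp)$.

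Fix the random bits. By Lemma 5.5, for all but $\tau(Q+1)$ codewords $g$, the function $f_{\{g\}}$ gives the same answer to every query of this run. For these $g$, the algorithm makes the same run on $f_{\{g\}}$ and returns a set of value at most $k/(2cp)$. For the other codewords, the value is at most $k$.

Averaging over $g\in\mathcal C$ and over the random bits gives

$$\frac k{cp}\le\frac k{2cp}+k\cdot\frac{\tau\,(\mathbb EQ+1)}{2^K}.$$

The claim follows from $\tau\le d^{49}$. ∎

*Proof of Theorem 1.1.* Take $K=\lceil n^{1/(3\ell)}\rceil$. Then $|\mathcal V|=O_p(K^{2\ell})\le n$ for large $n$. For task 1, the unknown matroid is $\mathcal R_X$. For task 2, the objective is $f_X$.

When $|X|=1$, both optima equal $k$ by Lemma 5.6. A $cp$-approximation for either task therefore satisfies the hypothesis of Theorem 5.7. Since $3\ell\le3\Gamma\log p$ and $c<1/(4\Gamma)$, the resulting bound exceeds $2^{n^{c/\log p}}$ for large $n$. ∎

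*Proof of Corollary 1.2.* Insert the elements of the instance one at a time and read the final solution. This turns a dynamic algorithm into an offline one, so Theorem 1.1 bounds its total number of queries over at most $n$ updates. The matching upper bound $O(p)$ is the theorem of Banihashem et al. [2025] quoted in Section 1. ∎

## B Three matroids and stronger oracles

### B.1 Reduction to three matroids

*Proof of Corollary 1.3.* We use a form of the classical reduction to three matroids [Lawler, 1976]. Fix $p=\lceil2/c\rceil$. Let $\mathcal M_1,\dots,\mathcal M_p$ be the matroids of task 1, with $\mathcal M_p=\mathcal R_X$. Here $|\mathcal V|\le Ck$ for the absolute constant $C=d^{36\Gamma}$.

Replace each $e\in\mathcal V$ by a path whose edges are, in order,

$$e_1,\ \bar e_1,\ e_2,\ \bar e_2,\ \dots,\ \bar e_{p-1},\ e_p .$$

The paths are vertex-disjoint, and their edges form the new ground set. The graph is bipartite, so two partition matroids express that the chosen edges form a matching. The third matroid is the direct sum of the $\mathcal M_i$, each acting on the copies $e_i$, and the free matroid on the barred edges. A rank query to it costs one query to $\mathcal R_X$.

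A path contributes $p$ edges only if all of $e_1,\dots,e_p$ are chosen. Otherwise it contributes at most $p-1$, and its barred edges always supply that many. The elements whose paths contribute $p$ edges form a common independent set of $\mathcal M_1,\dots,\mathcal M_p$. So for $|X|=1$, the new optimum is $(p-1)|\mathcal V|+k\le pCk$.

Put $\epsilon_0=1/(2pC)$. A $(1+\epsilon_0)$-approximation loses at most $k/2$ in expectation. It therefore yields a common independent set of $\mathcal M_1,\dots,\mathcal M_p$ with expected size at least $k/2\ge k/(cp)$. Theorem 5.7 gives $\Omega(2^K)$ queries, and the new instance has $K^{O(1)}$ elements. ∎

### B.2 Communication complexity

*Proof of Proposition 1.4.* Give the players sets $X,Y\subseteq\mathcal C$. They form $\mathcal R_X$ and $\mathcal R_Y$ without communication. By Lemma 5.6, an estimate between $OPT/(cp)$ and $OPT$ determines whether $X\cap Y=\emptyset$.

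Deciding disjointness on a universe of size $U$ with error at most $1/3$ requires $\Omega(U)$ bits of randomized communication [Kalyanasundaram and Schnitger, 1992]. Here $U=|\mathcal C|\ge2^K$. Choosing $K$ as in the proof of Theorem 1.1 gives the stated bound. ∎
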